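# A sharp threshold for public users in one-round private recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender with an untrusted server can learn from public users, who disclose their ratings, and from private users, who answer one request. We determine how the number of private users it needs depends on the public ones. We study a rank-one model with $m$ items, noisy binary ratings, a bounded number of ratings per user, and evenly split tastes. Private users are $\varepsilon$-locally differentially private with $\varepsilon\le1$, and all answer in one round after the server has seen the public data. If the number of item pairs co-rated by public users is a fixed fraction below an explicit threshold, then $m^{3-o(1)}/\varepsilon^2$ private users are needed to beat guessing. This is nearly as many as with no public users at all. A fixed fraction above the threshold, $O(m^2/\varepsilon^2)$ private users give any fixed accuracy, and this order is necessary for high accuracy while there are $O(m)$ public ratings. The upper bounds use a mechanism with first order deniability.

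## 1 Introduction

Users of a recommender system differ in what they are willing to disclose. Xin and Jaakkola [17] proposed to exploit this. A small group of public users supplies an initial item model. The server sends it to a large group of private users, and each of them replies once with second order information about her ratings. The purpose of these replies is to reduce the number of public users, who receive no protection. We ask how far that number can be reduced.

The question needs a quantitative notion of privacy. In [17] each coordinate of a reply must have a fixed distribution, which is called element-wise privacy or first order deniability. This cannot support a lower bound: with $U$ uniform on $[0,1]$, the pair $(U,\;U+\mathrm{code}(x)\bmod 1)$ has uniform coordinates and reveals the record $x$. We therefore require local differential privacy, the baseline in the experiments of [17]. Our lower bounds cover all locally private mechanisms, and our upper bounds satisfy both notions.

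The closest earlier analysis is that of Banerjee, Hegde and Massoulié [3], who cluster $m$ items from locally private users. With a bounded number of ratings per user, they show that order $m^2$ users are necessary without adaptivity. They nearly attain this when the item classes differ in a first order statistic. Wang and Xu [15] study locally private principal component analysis. Neither work has public users.

Protocols that mix two levels of trust go back to [2]. Beimel et al. [4] construct tasks that need both groups, including one in which the small group selects what the large group should estimate. In contrast, for mean estimation and convex learning, Lowy et al. [11] show that combining the groups does not improve the worst-case rate beyond logarithmic factors.

We show that in recommendation the combination saves a factor of nearly $m$, and that the saving appears abruptly. It does so at the Kesten–Stigum threshold [10] of the public ratings. Such thresholds are familiar from community detection [12, 13]. With two ratings per user, the public data are essentially the censored block model, whose threshold is known [14]. Our contribution is to show that this threshold fixes the exponent of the *private* sample size.

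The known impossibility statements are too weak for this purpose. They exclude a constant correlation with the item features. But a correlation of $m^{-0.4}$ would already save a polynomial number of private users. We must show that, all the way up to the threshold, public data improve on a blind guess by a factor of only $m^{o(1)}$.

## 2 Problem formulation and summary of results

**Recommender setup without privacy** The item features $v$ are uniform on $\{\pm1\}^m$. A user has a hidden taste $u$, which is a fair sign. She draws $k$ items $j_1,\dots,j_k$ independently and uniformly, and rates them

$$y_s=u\,v_{j_s}\xi_s,\qquad s=1,\dots,k. \tag{1}$$

The $\xi_s$ are independent signs with known mean $\rho\in(0,1)$. Her record is $x=(j_s,y_s)_{s\le k}$, and users are independent given $v$. This is matrix completion with rank one and bounded noise.

Only $\pm v$ is identifiable. We write $q(v,v')=\langle v,v'\rangle/m$ and define the *accuracy* of an estimate $\hat v\in\{\pm1\}^m$ as $\mathbb E\,q(\hat v,v)^2$. A blind guess has accuracy $1/m$.

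**Recommender setup with privacy** There are $n\ge0$ public users, and user $i$ has $k_i$ ratings, with $2\le k_i\le K$. The server sees all their records, denoted by $X$. The relevant measure of their number is

$$\gamma=\frac{\rho^4}{m}\sum_{i=1}^n k_i(k_i-1). \tag{2}$$

There are also $N$ private users with $k$ ratings each, $2\le k\le K$. Using $X$ and its own randomness, the server assigns a channel $Q_i$ to each of them. The channels must satisfy $Q_i(E\mid x)\le e^\varepsilon Q_i(E\mid x')$ for all records $x,x'$ and events $E$. Thus both selections and ratings are protected. The server receives the replies $Z=(Z_1,\dots,Z_N)$ and outputs $\hat v$. Let $N^*(\delta)$ be the least $N$ for which some protocol has accuracy at least $1-\delta$.

Channels may not depend on other private replies. This is the protocol described in Section 4 of [17]. The experiments there also refresh the model between batches, and our lower bounds do not cover that variant.

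Throughout, $K$, $\rho$, $\eta\in(0,1)$ and $\delta\in(0,1)$ are fixed and $m\to\infty$. The level $\varepsilon\in(0,1]$ may depend on $m$. Constants $c,C$ depend only on fixed parameters.

**Summary of contributions** Our results combine to give

$$N^*(\delta)=\begin{cases} m^{3-o(1)}/\varepsilon^2 & \text{if }\gamma\le1-\eta,\\[2pt] \Theta(m^2/\varepsilon^2) & \text{if }1+\eta\le\gamma\le\Gamma,\end{cases}$$

where, in the second line, $\Gamma$ is any constant and $\delta$ is small enough in terms of $\Gamma$ and $\rho$.

**1)** For $\gamma\le1-\eta$, the posterior covariance of $v$ given the public ratings has expected operator norm $m^{o(1)}$. See Section 3.1.

**2)** The posterior moments of $v$ limit what any locally private reply says about an item. This gives both lower bounds. See Section 3.2.

**3)** One deniable mechanism attains both exponents. See Section 4.

By (2), the threshold depends on the number of co-rated pairs and not on the total number of ratings. All proofs are in the supplementary material.

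## 3 Analysis

### 3.1 What the public ratings reveal

Let $\mathbb P_0$ be the law under which items are drawn as before and all ratings are independent fair signs. Given $v$, a record has density

$$\ell_v(x)=\sum_{A\subseteq[k],\ |A|\text{ even}}\rho^{|A|}\prod_{s\in A}y_sv_{j_s} \tag{3}$$

with respect to $\mathbb P_0$. Let $L_v$ be the product of these densities over public users, and let $L=2^{-m}\sum_vL_v$ be the density of $X$. Define

$$M_d=\mathbb E\big[v^{\otimes d}(v^{\otimes d})^T\mid X\big],\qquad \Sigma=M_1 .$$

We begin with a second moment estimate in the manner of [13].

**Lemma 3.1.** *For all $v,v'$, we have $\mathbb E_0[L_vL_{v'}]\le\exp(\gamma m\,q(v,v')^2/2)$. If $\gamma\le1-\eta$, then $\mathbb E\|M_d\|_F\le Cm^{d/2}$ for each fixed $d$.*

This gives $\mathbb E\|\Sigma\|_{op}\le C\sqrt m$, which would lead to a lower bound of only $m^{5/2}$ private users. The next result closes the gap.

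**Theorem 3.2.** *If $\gamma\le1-\eta$, then $\mathbb E\|\Sigma\|_{op}\le m^{o(1)}$.*

Equivalently, every unit vector $a$ computed from the public ratings has $\mathbb E\langle a,v\rangle^2\le m^{o(1)}$. A blind guess achieves $1$.

The nearest result we know is the covariance bound of El Alaoui and Gaitonde [7] for the dense Sherrington–Kirkpatrick model. Our proof is different. We expand $L\Sigma$ over subgraphs of the rating graph and keep the terms of logarithmic degree, an idea from the low-degree method [9]. We then apply the trace method, as in [12], but to all these subgraphs at once instead of to paths alone.

### 3.2 What the private replies add

The density (3) has no linear term. The effect of $v_j$ on a reply is therefore an odd function of the features. It is small unless the server can already predict such a function. We measure this ability by

$$D(X)=\sum_{d\text{ odd},\ d<K}m^{-d}\|M_d\|_{op}.$$

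Since $\operatorname{tr}M_d=m^d$, we always have $1/m\le D(X)\le K$. The following bound uses the $\chi^2$ contraction of private channels [1, 6].

**Lemma 3.3.** *Fix the value of $X$, the server's randomness, and a set $B$ of items. Then*

$$I(v_B;Z\mid v_{B^c})\le C\,N\varepsilon^2\,|B|^4\,D(X)/m^2 .$$

Below the threshold, Section 3.1 gives $\mathbb E D(X)\le m^{-1+o(1)}$. We take $B$ to be a neighborhood of an item in the public rating graph and reveal everything outside it, as in [13]. This yields our main result.

**Theorem 3.4.** *Suppose $\gamma\le1-\eta$ and $N\le m^{3-\omega}/\varepsilon^2$ for a fixed $\omega>0$. Then the accuracy of every protocol tends to zero.*

A simpler argument applies on both sides of the threshold.

**Theorem 3.5.** *Let $\beta$ be the probability that a given item has no public rating. Every protocol has accuracy at most*

$$1-\beta+1/m+C\sqrt{N\varepsilon^2\,\mathbb ED(X)/m^2}.$$

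*In particular, for large $m$:*

*(i) If $\gamma\le\Gamma$ and $\delta\le\frac12e^{-2\Gamma/\rho^4}$, then $N^*(\delta)\ge cm^2/\varepsilon^2$.*

*(ii) If $n=0$, then $N^*(\delta)\ge cm^3/\varepsilon^2$.*

## 4 Controlled privacy above the threshold

The continuous mechanism of [17] releases a vector of signs multiplied by one random sign. We apply the same idea to two numbers and add randomized response [16].

**Definition 4.1: Anchored mechanism.** *The server broadcasts an anchor $a\in\{\pm1\}^m$. A private user draws a uniform $b\in\{\pm1\}^m$, a fair sign $\sigma$, and a sign $\zeta$ with mean $\tau=\tanh(\varepsilon/2)$. She sends*

$$\big(b,\ \ \sigma\,a_{j_1}y_1,\ \ \sigma\zeta\,b_{j_2}y_2\big).$$

*Let $z$ be the product of the last two entries. The server outputs $\hat v=\operatorname{sign}\big(\sum_iz_ib_i\big)$, breaking ties arbitrarily.*

For every record, each coordinate of the reply is a fair sign, so the mechanism is element-wise private. Changing the record changes the probability of a reply by a factor of at most $(1+\tau)/(1-\tau)=e^\varepsilon$, so it is also locally private.

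**Lemma 4.2.** *Given $v$ and $a$ with $q(a,v)\ne0$, the accuracy is at least $1-4m^2/\big(N\tau^2\rho^4q(a,v)^2\big)$.*

It remains to find a good anchor. We use the Kesten–Stigum estimator [8, 10], together with the device of revealing a few variables [5].

**Lemma 4.3.** *If $\gamma\ge1+\eta$, the server can obtain from $X$ an anchor with $|q(a,v)|\ge c$ with probability $1-o(1)$.*

The anchor is a posterior sample, and we make no claim about the time needed to draw it. The remaining computation is linear in the size of the replies.

**Theorem 4.4.** *For large $m$, the anchored mechanism reaches accuracy $1-\delta$ with $Cm^3/\varepsilon^2$ private users and no public ones. If $\gamma\ge1+\eta$, it does so with $Cm^2/\varepsilon^2$ private users.*

**The price of sign symmetry.** Suppose now that tastes are uneven, with $\mathbb Eu$ a fixed nonzero number, and that there are no public users. The reply $(b,\ \zeta b_{j_1}y_1)$ needs only $O(m^2/\varepsilon^2)$ users, by the calculation in Lemma 4.2. Suppose instead that channels must be unchanged when all ratings are negated, a symmetry of the continuous mechanism in [17]. Then the law of a reply does not depend on the law of $u$, and Theorem 3.5(ii) requires $\Omega(m^3/\varepsilon^2)$ users. In such a population, this form of deniability costs a factor $m$.

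## 5 Conclusion

In one round of locally private replies, and in the model (1), public users reduce the private sample size from $m^{3-o(1)}$ to $O(m^2)$ exactly when $\gamma$ crosses $1$. No choice of mechanism lowers this threshold. Our results leave open the factor $m^{o(1)}$, the critical window around $\gamma=1$, and the location of the threshold at higher rank.

## Supplementary Material

Let $G$ be the bipartite multigraph of public users and items, with one edge for each rating. It is independent of $v$. Information is measured in nats.

### Proof of Lemma 3.1

Write $q=q(v,v')$. Distinct terms of (3) are orthogonal under $\mathbb P_0$, so

$$\mathbb E_0[\ell_v\ell_{v'}]=\sum_t\binom k{2t}(\rho^2q)^{2t}.$$

Every set of $2t$ positions can be split into $t$ pairs, so $\binom k{2t}\le\binom k2^t/t!$. The sum is therefore at most $\exp\big(\binom k2\rho^4q^2\big)$. Multiplying over users proves the first claim.

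For independent uniform $v,v'$ and $0\le\lambda<1$, we have $\mathbb Ee^{\lambda mq^2/2}\le(1-\lambda)^{-1/2}$. This follows from $e^{x^2/2}=\mathbb Ee^{gx}$, with $g$ standard normal, and $\cosh x\le e^{x^2/2}$. Since $LM_d=2^{-m}\sum_vL_v\,v^{\otimes d}(v^{\otimes d})^T$, for $\gamma\le1-\eta$ we obtain

$$\mathbb E_0\|LM_d\|_F^2\le m^d\,\mathbb E\big[(mq^2)^de^{\gamma mq^2/2}\big]\le Cm^d. \tag{4}$$

Finally, $\mathbb E\|M_d\|_F=\mathbb E_0\|LM_d\|_F$. $\square$

The derivation of (4) treats $L_v$ only as the polynomial defined by (3). It is thus valid for any $\rho>0$, with $\gamma$ computed from that $\rho$.

### Proof of Theorem 3.2

Put $S=L\Sigma$, so that $\mathbb E\|\Sigma\|_{op}=\mathbb E_0\|S\|_{op}$. For a set $H$ of edges of $G$, let $y_H$ be the product of its ratings. Let $\partial H$ be the set of vertices, users or items, with odd degree in $H$. Expanding (3) and averaging over $v$ gives

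$$S_{jl}=\sum_{H:\ \partial H=\{j\}\triangle\{l\}}\rho^{|H|}y_H .$$

**Truncation.** Write $S=S^{\le}+S^{>}$ according to whether $|H|\le h$. Choose $\rho'>\rho$ with $(\rho'/\rho)^4(1-\eta)=1-\eta/2$. Given $G$, the $y_H$ are orthonormal under $\mathbb P_0$. Applying (4) at $\rho'$, we get

$$\mathbb E_0\|S^>\|_F^2\le(\rho/\rho')^{2h}\,Cm .$$

This is at most $1$ for some $h=O(\log m)$.

**Trace expansion.** Fix an integer $r\ge1$; constants may now depend on $r$. The expansion of $\operatorname{tr}(S^\le)^{2r}$ runs over items $j_1,\dots,j_{2r}$, which we call marks, and edge sets $H_1,\dots,H_{2r}$ with $\partial H_t=\{j_t\}\triangle\{j_{t+1}\}$. Indices are cyclic.

A term survives averaging over the ratings only if each edge lies in an even number of the $H_t$. For such a term, let $F$ be the graph formed by the marks and $\bigcup_tH_t$. Write $|F|$ for its number of edges and $\kappa(F)$ for the dimension of its cycle space. Then:

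- We have $2|F|\le\sum_t|H_t|\le2rh$. Hence the term is at most $\rho^{2|F|}$, and $|F|\le rh$.
- All marks lie in one component, because $H_t$ connects $j_t$ to $j_{t+1}$ when they differ.
- Every unmarked vertex has degree at least two, because it has positive even degree in some $H_t$.
- Given $F$ and the marks, each $H_t$ has at most $2^{\kappa(F)}$ possibilities, because its boundary is prescribed.

A candidate $F$ assigns items to $|F|$ rating positions, so it occurs in $G$ with probability $m^{-|F|}$. Give it the weight

$$4^{r\kappa(F)}(\rho^2/m)^{|F|},$$

which is multiplicative over components. Dropping the requirement that components be disjoint, we obtain

$$\mathbb E_0\operatorname{tr}(S^\le)^{2r}\le W_0\,e^{W_1}. \tag{5}$$

Here $W_0$ is the total weight of connected candidates carrying all $2r$ marks, and $W_1$ is the total weight of connected candidates without marks. In both sums there are at most $rh$ edges, and unmarked vertices have degree at least two.

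**Counting.** Consider a connected shape, meaning a candidate with its item labels, user labels and positions forgotten. Let its cycle space have dimension $\kappa$. The sum of $\deg-2$ over its vertices is $2\kappa-2$, and each marked vertex contributes at least $-2$. Hence

$$\sum_{w\text{ unmarked}}(\deg w-2)\le2\kappa+4r. \tag{6}$$

An item vertex has at most $m$ labels. A user vertex of degree $d\ge2$ has at most

$$\sum_ik_i(k_i-1)\cdots(k_i-d+1)\le K^{d-2}\gamma m/\rho^4$$

choices of a user and positions. Its edges carry the factor $\rho^{2d}\le\rho^4$. The number of vertices minus the number of edges is $1-\kappa$. By (6), the total weight of all labelings of the shape is at most

$$4^{r\kappa}\,m^{1-\kappa}\,K^{2\kappa+4r}\,\gamma^{\#\text{users}}. \tag{7}$$

Call a vertex special if it is marked or has degree at least three. Unless the shape is an unmarked cycle, it consists of special vertices joined by chains of degree-two vertices. By (6), there are $O(\kappa+r)$ special vertices and chains. The shape is determined by the types of the special vertices, the endpoints and lengths of the chains, and the locations of the marks. Each of these has at most $rh+2$ possibilities, so there are at most $(\log m)^{C(\kappa+1)}$ such shapes.

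Using $\gamma\le1$ in (7) and summing the geometric series in $\kappa$, we find

$$W_0\le m(\log m)^C.$$

An unmarked shape has $\kappa\ge1$. Those with $\kappa\ge2$ contribute $O((\log m)^C/m)$ to $W_1$. Those with $\kappa=1$ are cycles, one for each number $t\ge1$ of users, and by (7) they contribute at most $C\sum_t\gamma^t\le C/\eta$. Thus $W_1\le C$.

The matrix $S^\le$ is symmetric, so (5) gives

$$\mathbb E_0\|S\|_{op}\le1+\big(Cm(\log m)^C\big)^{1/(2r)}.$$

Since $r$ is arbitrary, the theorem follows. $\square$

### Proof of Lemma 3.3

Consider one channel, and let $\nu$ be its output law on some fixed record. Its density with respect to $\nu$ can be written $1+f_z(x)$, where $|f_z|\le2\varepsilon$ and $1+f_z\ge1/3$. Given $v$, the reply has density

$$p_z(v)=1+\mathbb E_0[f_z(x)\ell_v(x)]\ge1/3 .$$

By (3), $p_z$ is a constant plus at most $2^K$ terms $m^{-d}\langle T,v^{\otimes d}\rangle$. In each term $d$ is even, $2\le d\le K$, and the entries of $T$ are at most $2\varepsilon$ in absolute value.

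Regard $p_z$ as a polynomial on $[-1,1]^m$. Its second partial derivatives are at most $C\varepsilon/m^2$ in absolute value. A first derivative $\partial_lp_z$ is a sum of boundedly many terms $m^{-1-d}\langle T',v^{\otimes d}\rangle$, with $d$ odd, $d<K$, and $\|T'\|^2\le4\varepsilon^2m^d$. The tensors are fixed once $X$ and the server's randomness are fixed. Therefore

$$\mathbb E\big[(\partial_lp_z(v))^2\mid X\big]\le C\varepsilon^2D(X)/m^2 .$$

Let $v'$ agree with $v$ outside $B$ and equal $+1$ on $B$. Taylor's formula gives

$$|p_z(v)-p_z(v')|\le2\sum_{l\in B}|\partial_lp_z(v)|+C\varepsilon|B|^2/m^2 .$$

Since $D(X)\ge1/m$, the conditional mean square of this difference is at most $C\varepsilon^2|B|^4D(X)/m^2$.

The law $P_{Z|v'}$ depends only on $v_{B^c}$, so

$$I(v_B;Z\mid v_{B^c})\le\mathbb E\,\mathrm{KL}(P_{Z|v}\,\|\,P_{Z|v'}).$$

The replies are independent given $v$, so this divergence is a sum of $N$ terms. Each is at most the corresponding $\chi^2$ divergence, which is at most $3\int(p_z(v)-p_z(v'))^2\,d\nu(z)$. $\square$

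### Proof of Theorem 3.4

Fix the server's randomness. The accuracy is the average over $j$ and $l$ of $\mathbb E[v_j\hat v_j\hat v_lv_l]$.

Fix $j$ and let $B\ni j$ be a set of items determined by $G$. Let $I_G$ be the information between $v_j$ and $(X,Z,v_{B^c})$ given the value of $G$. If $l\notin B$, then $\hat v_j\hat v_lv_l$ is a function of $(X,Z,v_{B^c})$. Pinsker's inequality then gives

$$\mathbb E[v_j\hat v_j\hat v_lv_l\mid G]\le\sqrt{2I_G}. \tag{8}$$

Fix integers $R$ and $R'$, and take $B$ to be the items within distance $2R-2$ of $j$. Let $\mathcal G$ be the event that $|B|\le R'$ and the edges of the users who rate an item of $B$ form a tree.

The expected number of paths from $j$ through $t$ users to another item is at most $(\gamma/\rho^4)^t$. The explored neighborhood therefore has bounded expected size, and it contains a cycle with probability $o(1)$. Thus $\mathbb P(\mathcal G^c)\le C_R/R'+o(1)$.

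On $\mathcal G$, use the chain rule to split $I_G$ into the information in $(X,v_{B^c})$ and the additional information in $Z$.

*The public part.* The posterior of $v_j$ given $(X,v_{B^c})$ involves only the ratings in the tree and the features at depth $2R$. Label each item in the tree by its feature and each user by her taste. Then multiply each label by the ratings along its path to $j$.

The new label of the root is $v_j$, and the new labels at the two ends of an edge have product $\xi$. The ratings in the tree are uniform and independent of these new labels. We thus have a broadcast process in which each edge preserves the label with probability $(1+\rho)/2$.

For this process, Evans et al. [8] prove that the information between the root and a set $W$ of vertices is at most $\sum_{w\in W}\rho^{2\,\mathrm{depth}(w)}$. The expectation of the public part on $\mathcal G$ is therefore at most $\rho^{4R}(\gamma/\rho^4)^R=\gamma^R$.

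*The private part.* Theorem 3.2 bounds the $d=1$ term of $\mathbb ED(X)$ by $m^{-1+o(1)}$. Lemma 3.1 bounds each other term by $Cm^{-3/2}$. By Lemma 3.3, the expectation of the private part on $\mathcal G$ is at most

$$CR'^4N\varepsilon^2m^{-3+o(1)}=o(1).$$

Averaging (8), the accuracy is at most

$$C_R/R'+R'/m+\sqrt{2\gamma^R}+o(1).$$

Let $m\to\infty$, then $R'\to\infty$, then $R\to\infty$. $\square$

### Proof of Theorem 3.5

Apply (8) with $B=\{j\}$, on the event that $j$ has no public rating. On this event the public part of $I_G$ is zero, and Lemma 3.3 bounds the private part. Off this event, and for $l=j$, bound the term by $1$. Jensen's inequality gives the displayed bound.

For (i), we have $\sum_ik_i\le\Gamma m/\rho^4$, so $\beta=(1-1/m)^{\sum_ik_i}\ge e^{-2\Gamma/\rho^4}$. Also $D(X)\le K$.

For (ii), we have $\beta=1$ and $\Sigma=I$. Lemma 3.1 then gives $D(X)\le C/m$. $\square$

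### Proof of Lemma 4.2

The taste $u$ and the sign $\sigma$ cancel in $z$, so

$$\mathbb E[z\mid v,a,b]=\tau\rho^2q(a,v)\,q(b,v).$$

Hence coordinate $l$ of $zb$ has mean $\tau\rho^2q(a,v)v_l/m$ and variance at most $1$. By Chebyshev's inequality, $\hat v_l\ne\operatorname{sign}(q(a,v))\,v_l$ with probability at most $m^2/(N\tau^2\rho^4q(a,v)^2)$. If a fraction $f$ of the coordinates are wrong, then $q(\hat v,v)^2=(1-2f)^2\ge1-4f$. $\square$

### Proof of Lemma 4.3

Discard public users until $\gamma=1+\eta+o(1)$. Split the rest into two groups. The first contributes $\gamma_1+o(1)$ to (2), where $\gamma_1=1+\eta/2$. The second then has at least $c_1m$ users.

Let $n_k$ be the number of users with $k$ ratings in the first group. We may pass to a subsequence on which $kn_k/m\to\lambda_k$, since no constant below depends on the subsequence. Then $\rho^4\sum_k\lambda_k(k-1)=\gamma_1$.

**Revealing a few features.** For the analysis only, reveal each $v_l$ independently with probability $\pi>0$. Let $\mu_j$ be the posterior mean of $v_j$ given the revealed features and the first group. We show that $\mathbb E\mu_j^2\ge c_2-o(1)$, with $c_2>0$ independent of $\pi$.

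In the graph of the first group, a fixed-depth neighborhood of $j$ converges in total variation to a branching process. In it, each item has a Poisson$(\lambda_k)$ number of child users with $k$ ratings, and each such user has $k-1$ child items.

On this tree, set $Y_0(l)=v_l$ if $v_l$ is revealed and $Y_0(l)=0$ otherwise. Define

$$Y_R(j)=\rho^2\sum_{i\text{ child of }j}\ \sum_{l\text{ child of }i}y_{ij}\,y_{il}\,Y_{R-1}(l).$$

Let $\alpha_R=\mathbb E[v_jY_R(j)]$ and $s_R=\mathbb EY_R(j)^2$, so that $\alpha_0=s_0=\pi$. The variable $v_jY_R(j)$ is a compound Poisson sum. Hence $\alpha_R=\gamma_1\alpha_{R-1}$ and

$$s_R-\alpha_R^2=\rho^4\sum_k\lambda_k\big[(k-1)s_{R-1}+(k-1)(k-2)\rho^2\alpha_{R-1}^2\big]\le\gamma_1\big(s_{R-1}+K\alpha_{R-1}^2\big).$$

Dividing by $\alpha_R^2$ and iterating gives

$$\frac{s_R}{\alpha_R^2}\le\frac{(1+K)\gamma_1}{\gamma_1-1}+\frac{\gamma_1^{-R}}{\pi}.$$

For large $R$ this is at most $1/c_2$, where $1/c_2=2(1+K)\gamma_1/(\gamma_1-1)$.

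By Cauchy–Schwarz, the posterior mean given this neighborhood has mean square at least $\alpha_R^2/s_R\ge c_2$ on the tree. It is a bounded function of the neighborhood, so the bound carries over to the finite graph up to $o(1)$. Conditioning on more data can only increase the mean square, which proves the claim about $\mu_j$.

**The likelihood is exponentially large.** For a user in the second group, consider the statistic $y_1y_2\mu_{j_1}\mu_{j_2}\in[-1,1]$. It has mean zero if her record is drawn from $\mathbb P_0$. Under the true law its mean is

$$\rho^2\,\mathbb E\big(\langle\mu,v\rangle/m\big)^2\ge\rho^2\Big(\frac1m\sum_j\mathbb E\mu_j^2\Big)^2\ge\rho^2c_2^2/2 .$$

Apply the chain rule, with the first group first, to the divergence from $\mathbb P_0$ of the law of $X$ given the revealed features. By Pinsker's inequality, each user in the second group contributes at least $c_3=\rho^4c_2^4/8$ in expectation.

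The expected divergence equals $\mathbb E\log L$ plus the information between $X$ and the revealed features. That information is at most $\pi m\log2$. Taking $\pi$ small, we obtain

$$\mathbb E\log L\ge(c_1c_3-\pi\log2)\,m\ge c_4m .$$

Changing one record changes $\log L$ by at most $K\log\frac{1+\rho}{1-\rho}$. Given $v$, the $O(m)$ records are independent, and by symmetry $\mathbb E[\log L\mid v]$ does not depend on $v$. McDiarmid's inequality gives $L\ge e^{c_4m/2}$ with probability $1-o(1)$.

**The anchor.** Draw $a$ from the posterior, so that $a=v'$ with probability $2^{-m}L_{v'}/L$. We have $\mathbb E[L_{v'}\mid v]=\mathbb E_0[L_vL_{v'}]$, so Lemma 3.1 gives

$$\mathbb P\big(|q(a,v)|\le c,\ L\ge e^{c_4m/2}\big)\le e^{-c_4m/2}\,e^{\gamma mc^2/2}.$$

This tends to zero for small $c$. $\square$

### Proof of Theorem 4.4

Note that $\tau\ge\varepsilon/3$. Without public users, draw $a$ uniformly. By the central limit theorem, $q(a,v)^2\ge c/m$ with probability at least $1-\delta/2$ for a small enough $c$. If $\gamma\ge1+\eta$, Lemma 4.3 gives $q(a,v)^2\ge c$ with probability at least $1-\delta/2$. In each case, Lemma 4.2 with the stated $N$ makes the remaining loss of accuracy at most $\delta/2$. $\square$
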